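\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\FF}{\mathbb F}
\newcommand{\cB}{\mathcal B}

\title[Phase retrieval with quasi-polynomial stability]{Phase retrieval by few projections with quasi-polynomial stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A vector in $\RR^M$ is determined up to sign by the norms of its projections onto $2M-1$ suitable subspaces, and $4M-4$ subspaces determine a vector in $\CC^M$ up to phase. How much must so small a family amplify noise? For lines in $\RR^M$ the amplification is conjectured to be exponential in $M$. We show that for real planes, and for complex lines, it can be quasi-polynomial. More generally, fix $0<\gamma<1$, let $M$ be large, and prescribe any dimensions between $2$ and $(1-\gamma)M$ in the real case, or between $1$ and $(1-\gamma)M$ in the complex case. We prove that there exist $2M-1$, respectively $4M-4$, subspaces of these dimensions whose measurements have lower Lipschitz bound at least $\exp(-C\log^3M)$, where $C$ depends only on $\gamma$. The subspaces are built from binary trees of measurement vectors, with parameters supplied by an existence argument. We close with some open problems.
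\end{abstract}

\maketitle

\section{Introduction}

Detectors in crystallography, optics and quantum tomography record intensities but not phases. The task of recovering a signal from such data, up to one global phase factor, is called {\it phase retrieval}. A theory of phase retrieval has to say how many intensities determine the signal, and also how accurately they must be measured.

The first question is well understood. Balan, Casazza and Edidin \cite{BCE} showed that $2M-1$ measurement vectors are necessary and sufficient in $\RR^M$. In $\CC^M$, $4M-4$ vectors suffice \cite{BH,CEHV}. Cahill, Casazza, Peterson and Woodland \cite{CCPW} studied measurements $\norm{P_nu}$, where $P_n$ is the orthogonal projection onto a subspace $W_n$. They proved that $2M-1$ proper subspaces of any prescribed dimensions can allow phase retrieval in $\RR^M$. Generic families of $2M-1$ real or $4M-4$ complex subspaces are now known to work as well \cite{E,WX}. These counts can be lowered in some dimensions \cite{V,X}, but when $M=2^j+1$ they are optimal for real subspaces \cite{E} and for complex vectors \cite{CEHV}.

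Much less is known about the second question at these counts. Random measurements are stable once their number is a large enough multiple of $M$ \cite{BE,BCMN,CL}, and for real Gaussian vectors any multiple greater than $2$ will do \cite{BW}. Explicit error bounds for $6M-3$ complex vectors are given in \cite{BH2}. For $2M-1$ real vectors of bounded norm, however, Balan and Wang \cite{BW} conjecture that the lower Lipschitz bound is always exponentially small in $M$; see also \cite[Conjecture 20]{R}. H\"aggblom \cite{H} recently proved that for Gaussian vectors it is $4^{-M+o(M)}$ with probability tending to one. For subspaces, Lemma 4.2 of \cite{CCPW} produces a positive stability constant by compactness, with no estimate. We know of no published family of $2M-1$ real or $4M-4$ complex subspaces with a better than exponential bound.

To set notation, let $\FF$ be $\RR$ or $\CC$, and throughout the paper put
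\[
 N=2M-1\ \mbox{ if }\FF=\RR,\qquad N=4M-4\ \mbox{ if }\FF=\CC.
\]
Call $(u,v)\in\FF^M\times\FF^M$ a {\it normalized pair} if $u\perp v$ and $1=\norm u\geq\norm v$. The {\it stability constant} of $\{W_n\}_{n=1}^N$ is
\[
 \delta=\min_{(u,v)\ \mathrm{normalized}}\ \max_n\abs{\norm{P_nu}^2-\norm{P_nv}^2}.
\]
For arbitrary $u,v\in\FF^M$ we then have
\begin{align}
 \max_n\abs{\norm{P_nu}^2-\norm{P_nv}^2}&\geq\delta\,\norm{uu^*-vv^*},\label{lip1}\\
 \max_n\big|\norm{P_nu}-\norm{P_nv}\big|&\geq\frac\delta3\,\min_{|c|=1}\norm{u-cv}.\label{lip2}
\end{align}
Here matrices carry the operator norm, and (\ref{lip1}) follows from the spectral theorem. To deduce (\ref{lip2}), arrange that $u^*v\geq0$. Then $uu^*-vv^*$ has trace norm $\norm{u+v}\norm{u-v}$, and $\sqrt2\norm{u+v}\geq\norm u+\norm v$.

Our main result, Theorem \ref{main}, is that for large $M$ there are $N$ subspaces with
\[
 \delta\geq\exp(-C\log^3M).
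\]
Their dimensions may be prescribed freely between $2$ and $(1-\gamma)M$ in $\RR^M$, and between $1$ and $(1-\gamma)M$ in $\CC^M$, with $C$ depending only on $\gamma$. Thus $O(\log^3M)$ correct digits in each measurement determine a unit signal to any fixed accuracy. In this range of dimensions the result is a quantitative form of the theorem of \cite{CCPW}, and it includes the classical problem of $4M-4$ complex vectors. Real lines are not covered, so the conjecture of Balan and Wang itself is untouched.

Several earlier ideas enter the proof. We compare phases by interference measurements, as in the polarization method of \cite{ABFM}, but we use a single measurement for each comparison. The use of a positivity argument at each doubling of the dimension was suggested by Milgram's nonsingular bilinear maps \cite{M}, which were brought to phase retrieval in \cite{HMW}. Estimating a condition number by the distance to an algebraic set of ill-posed problems is a classical method; see \cite{D}. Finally, we prescribe dimensions with a weighted version of the zero-one matrices of \cite{CCPW}.

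In section \ref{sec2} we show that the parameters for which an overdetermined, nearly linear system has a regular solution lie on a hypersurface of small degree. Section \ref{sec3} constructs measurements indexed by binary trees, and section \ref{sec4} proves that they are stable. In section \ref{sec5} we turn them into projections of prescribed ranks. Section \ref{sec6} lists open problems. We always assume that $M$ is sufficiently large and write $\ell=\log_2M$. In sections \ref{sec2}--\ref{sec4} the constants in $O(\cdot)$ are absolute. For $\FF=\RR$, unitary means orthogonal.

\section{Avoiding the solutions of nearly linear systems}\label{sec2}

Phase retrieval fails when an overdetermined system of about $N$ quadratic equations has a solution. Elimination then gives a condition of exponential degree on the measurements. We will replace this system by systems which are almost linear, and we begin with the tools for handling them.

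Consider a system of real polynomial equations in a parameter $\alpha\in\RR^n$ and some real unknowns. Its {\it excess} is the number of equations minus the number of unknowns. It is {\it $p$-linear} if all but at most $p$ of the equations are jointly affine in a fixed set of all but at most $p$ of the unknowns. The coefficients may depend on $\alpha$ and on the other unknowns. A solution is {\it regular} if the derivative of the equations, taken with respect to the parameter and the unknowns together, is surjective there.

The next proof is a variant of Perron's dimension count for algebraic dependence \cite{P}.

\begin{lemma}\label{degree}
Suppose we are given $L$ systems with parameter $\alpha\in\RR^n$. Assume each is $p$-linear, has excess at least $k\geq1$, and consists of at most $D$ equations of total degree at most $D$. Then there is a nonzero polynomial $\Delta(\alpha)$ of degree at most
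\[
 13\,n\,L^{1/k}(5D^4)^{1+p/k}
\]
which vanishes whenever one of the systems has a regular solution at $\alpha$.
\end{lemma}

\begin{proof}
We may assume $p,k\leq D$. Regular solutions survive if we discard an equation, or if we add a new unknown together with the equation setting it to zero. So we may assume that every system has unknowns $(z,\theta)\in\RR^D\times\RR^p$ and reads $F=0$, $G=0$, where $F$ has $D$ components, all affine in $z$, and $G$ has $p+k$ components.

Put
\[
 t_1=\big\lceil(8L(5D^4)^p)^{1/k}\big\rceil,\qquad t_2=2D^3t_1,\qquad t_3=2nDt_2.
\]
Consider the polynomials $R(\alpha,X,Y)$ on $\RR^n\times\RR^D\times\RR^{p+k}$ of degree at most $t_3$ in $\alpha$, at most $t_2$ in $X$, and less than $t_1$ in each coordinate of $Y$. They form a space of dimension
\[
 K\,t_1^{p+k},\qquad\mbox{where } K=\binom{t_3+n}{n}\binom{t_2+D}{D}.
\]
For each system, $R(\alpha,F,G)$ has degree at most $t_2+2D^2t_1=(1+1/D)t_2$ in $z$. It has degree at most $2Dt_2$ in $\theta$, and at most $(1+1/n)t_3$ in $\alpha$. Since $\binom{t'+j}{j}\leq(t'/t)^j\binom{t+j}{j}$ for $t'\geq t$, it lies in a space of dimension at most
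\[
 e^2K(2Dt_2+1)^p<8K(5D^4t_1)^p\leq K\,t_1^{p+k}/L.
\]
Hence some $R\neq0$ satisfies $R(\alpha,F,G)\equiv0$ for all $L$ systems at once.

Expand $R=\sum_\mu R_\mu(\alpha)(X,Y)^\mu$, and let $\Delta$ be a nonzero coefficient $R_\mu$ for which $j=|\mu|$ is least. Through a regular solution, and for any $\xi\in\RR^{D+p+k}$, there is a smooth curve $t\mapsto(\alpha(t),z(t),\theta(t))$ along which $(F,G)=t\xi$. Dividing the identity by $t^j$ and letting $t\to0$ gives $\sum_{|\mu|=j}R_\mu(\alpha(0))\xi^\mu=0$. As $\xi$ is arbitrary, $\Delta(\alpha(0))=0$. Finally, $\deg\Delta\leq t_3=4nD^4t_1$ and $t_1\leq16L^{1/k}(5D^4)^{p/k}$.
\end{proof}

\begin{lemma}\label{markov}
Let $\Delta$ be a nonzero polynomial of degree at most $t\geq1$ on a finite dimensional real normed space. Every closed ball $\cB$ of radius $\rho$ contains a closed ball of radius $\rho/(4t^2)$ on which $\Delta$ has no zero.
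\end{lemma}

\begin{proof}
Scale $\Delta$ so that $\max_\cB|\Delta|=1$, and let the maximum be attained at $\alpha_1$. For $\beta\in\cB$ put $g(s)=\Delta(\alpha_1+s(\beta-\alpha_1))$. Since $|g|\leq1$ on $[0,1]$, Markov's inequality \cite{BoE} gives $|g'|\leq2t^2$ there. So $|g(s)|\geq1/2$ for $s=1/(4t^2)$. As $\beta$ varies, the points $\alpha_1+s(\beta-\alpha_1)$ fill the required ball.
\end{proof}

Some of our parameters will be unitary matrices. The last lemma lets us perturb their rows as if they were unconstrained, provided two rows are left unused. We write $\widehat V$ for the matrix formed by the first $M-2$ rows of $V$.

\begin{lemma}\label{dilate}
Let $V\in\FF^{M\times M}$ be unitary, let $E\subseteq\FF^M$ be a two dimensional subspace, and suppose $\norm{U-\widehat V}\leq\eta$ with $0<\eta\leq1/4$. There is a unitary $V'$ such that $\norm{V'-V}=O(\sqrt\eta)$ and $\widehat{V'}=(1-2\eta)U$ on $E$. Moreover, the map $V\mapsto\widehat V|_E$ from the unitary group to $\mathrm{Hom}(E,\FF^{M-2})$ has surjective derivative at $V'$.
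\end{lemma}

\begin{proof}
Let the columns of $W$ be an orthonormal basis of $E$. Split $Z=VW$ into $Z_1=\widehat VW$ and a $2\times2$ matrix $Z_2$. By polar decomposition, $Z_2=H(I-Z_1^*Z_1)^{1/2}$ with $H$ unitary. Put
\[
 Z_1'=(1-2\eta)UW,\qquad Z_2'=H(I-Z_1'^*Z_1')^{1/2}.
\]
Then $\norm{Z_1'}<1$, so $Z_2'$ is invertible, and the stacked matrix $Z'$ has orthonormal columns. We have $\norm{Z_1'-Z_1}\leq3\eta$. Since $\norm{X^{1/2}-Y^{1/2}}\leq\norm{X-Y}^{1/2}$ for positive semidefinite $X,Y$, it follows that $\norm{Z'-Z}=O(\sqrt\eta)$. Rotating one column at a time, we find a unitary $V'$ with $V'W=Z'$ and $\norm{V'-V}=O(\sqrt\eta)$.

The map $V\mapsto VW$ is a submersion onto the manifold $\{Z:Z^*Z=I\}$. At $Z'$, any variation $\dot Z_1$ extends to a tangent vector of this manifold by setting $\dot Z_2=-(Z_2'^*)^{-1}Z_1'^*\dot Z_1$. This proves the last claim.
\end{proof}

\section{Measurements indexed by binary trees}\label{sec3}

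The construction starts from a simple observation. The three intensities $|\xi|^2$, $|\xi'|^2$ and $|\xi'-i\xi|^2$ give only the sine of the relative phase of $\xi,\xi'\in\CC$. But if $\xi'/\xi$ is known to be near $1$, the sine determines the phase. So if two nearly equal linear images of a signal have each been recovered up to phase, one more measurement will usually join them. We repeat this along a binary tree.

A {\it tree of size $a$}, where $a$ is a power of two, is the complete binary tree with $a$ leaves and $2a-1$ nodes. We write $a_\nu$ for the number of leaves in the subtree of a node $\nu$. The children of an internal node $\nu$ are $\nu0$ and $\nu1$.

A {\it layout} is a finite list of {\it blocks}. Each block carries a unitary matrix
\[
 V=(I+S)(I-S)^{-1},\qquad S=-S^*\in\FF^{M\times M}.
\]
Disjoint sets of rows of $\widehat V$ are allotted to one or more objects of the following two kinds.
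\begin{itemize}
\item A {\it piece} receives a nonempty set of rows, forming a matrix $Q$. The number of rows is its {\it size}.
\item A tree of size $a$ receives $a$ rows if $\FF=\CC$, forming a matrix $A$. If $\FF=\RR$ it receives $2a$ rows, forming two $a\times M$ matrices $R$ and $R'$, and we put $A=(R+iR')/\sqrt2$. In both cases $A:\CC^M\to\CC^a$ and $AA^*=I$. For the root $\nu$ we set $A_\nu=A$.
\end{itemize}
We denote the total number of pieces and trees by $m$.

Fix $0<\tau\leq M^{-2}$. An internal node $\nu$ with $a_\nu=2b$ carries matrices
\[
 B_\nu,\,C_{\nu0},\,C_{\nu1}\in\CC^{b\times2b},\qquad f_\nu\in\CC^{1\times b},\qquad g_\nu\in\CC^{1\times2b},
\]
from which we form
\begin{equation}\label{def}
 A_{\nu j}=B_\nu+\tau^6C_{\nu j},\qquad \psi_\nu=f_\nu(A_{\nu1}-iA_{\nu0})+\tau^8g_\nu.
\end{equation}
For a leaf we put $\psi_\nu=1$. Define $T_\nu:\CC^M\to\CC^{a_\nu}$ by $T_\nu=A_\nu$ at a root and $T_{\nu j}=A_{\nu j}T_\nu$ below it, and let $\varphi_\nu=\psi_\nu T_\nu$. If $\mu$ lies in the subtree of $\nu$, then $\varphi_\mu=\varphi_{\mu|\nu}T_\nu$, where $\varphi_{\mu|\nu}$ is the product of the remaining factors.

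The {\it basic measurements} of $u\in\FF^M$ are the numbers $\norm{Qu}^2$, one for each piece, and $|\varphi_\nu u|^2$, one for each node. We only consider layouts with exactly $N$ basic measurements.

The {\it parameter} $\alpha$ is the list of all the matrices $S,B_\nu,C_{\nu j},f_\nu,g_\nu$. It ranges over a real vector space of dimension at most $M^4$, which we norm by the largest operator norm in the list. Let $E_0$ and $E_1$ be the maps which keep the first and the second half of the coordinates of a vector. We define a base point by
\[
 S=0,\quad B_\nu=E_j,\quad C_{\nu0}=0,\quad C_{\nu1}=E_{1-j},\quad f_\nu=(1,0,\ldots,0),\quad g_\nu=0,
\]
where $\nu$ is child number $j$ of its parent, and $j=0$ for a root. Let $\cB$ be the closed ball of radius $1/M$ about the base point.

\begin{lemma}\label{leaves}
Let $\alpha\in\cB$. Then $\norm{\varphi_\mu}\leq3$ for every node $\mu$. For every internal node $\nu$ there are $a_\nu/2$ leaves $\mu$ below $\nu$ whose functionals $\varphi_{\mu|\nu}$ are the rows of a matrix
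\[
 \Phi_\nu=G_\nu B_\nu+O(\tau^6),\qquad\mbox{where }\norm{G_\nu-I}\leq1/10.
\]
\end{lemma}

\begin{proof}
Each $A_{\nu j}$ is within $3/M$ of $E_0$ or $E_1$, and a path has at most $\ell$ edges. This gives the first claim.

Let $a_\nu=2^h$, and take the leaves $\mu=\nu j_1\cdots j_h$ with $j_h=0$. Then $\varphi_{\mu|\nu}=r_\mu A_{\nu j_1}$, where the row $r_\mu$ is within $O(\ell/M)$ of $E_{j_{h-1}}\cdots E_{j_1}$. The latter is the coordinate functional on $\CC^{a_\nu/2}$ with binary digits $j_1\cdots j_{h-1}$. So the matrix $G_\nu$ with rows $r_\mu$ satisfies $\norm{G_\nu-I}=O(\ell/\sqrt M)$. Finally, $\Phi_\nu-G_\nu B_\nu=\tau^6(G'C_{\nu0}+G''C_{\nu1})$, where $G'$ and $G''$ are obtained from $G_\nu$ by replacing some rows with zero.
\end{proof}

It is convenient to encode a pair of signals by a {\it plane}, meaning a two dimensional real subspace of a complex space. Orthonormality within a plane refers to the real inner product $\mathrm{Re}(x^*y)$. For $u,v\in\FF^M$ put
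\[
 \Lambda(u,v)=\{zu+\bar zv:z\in\CC\},\qquad x=u+v,\qquad y=i(u-v).
\]
If $(u,v)$ is normalized, then $x$ and $y$ are an orthogonal basis of the plane $\Lambda(u,v)$, and both have length $\sqrt{1+\norm v^2}$. With $\omega(x,y)=\mathrm{Im}(x^*y)$, every complex matrix $H$ with $M$ columns satisfies
\begin{equation}\label{omega}
 \omega(Hx,Hy)=\norm{Hu}^2-\norm{Hv}^2.
\end{equation}
On $\CC$ itself, $\omega$ is the signed area.

For a plane $\Lambda$ with orthonormal basis $p,q$, let
\[
 \kappa(\Lambda)=\min_\pm\norm{q\pm ip}=\sqrt{2-2|\omega(p,q)|}.
\]
This measures how far $\Lambda$ is from a complex line. Computing the Gram matrix of $p$ and $q$ gives
\begin{equation}\label{kappa}
 \norm{\zeta p+\zeta'q}^2\geq\tfrac12\kappa(\Lambda)^2\big(|\zeta|^2+|\zeta'|^2\big)\qquad(\zeta,\zeta'\in\CC).
\end{equation}
For a normalized pair, $y-ix=-2iv$ and $y+ix=2iu$, so $\kappa(\Lambda(u,v))\geq\norm v$.

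\begin{lemma}\label{charts}
There are at most $M^2$ real affine subspaces of $\FF^M\times\FF^M$ of dimension $N-1$, called {\em charts}, with the following property. For every normalized pair $(u,v)$, some chart contains a pair $(u',v')$ with $\Lambda(u',v')=c\Lambda(u,v)$ and $|c|=1$.
\end{lemma}

\begin{proof}
Consider the functionals $w\mapsto w_j$, $w\mapsto w_j+w_k$ and, if $\FF=\CC$, $w\mapsto w_j+iw_k$, where $j<k$. For each such $\chi$, take the chart $\chi u'=1$, $\chi v'=0$. If $\FF=\CC$, also require $\chi'v'\in\RR$ for a fixed functional $\chi'$ independent of $\chi$. The dimension is $N-1$.

Since $uu^*-vv^*\neq0$, polarization provides a $\chi$ for which $\sigma=|\chi u|^2-|\chi v|^2\neq0$. Put
\[
 u'=\big(\overline{\chi u}\,u-\overline{\chi v}\,v\big)/\sigma,\qquad v'=\big((\chi u)v-(\chi v)u\big)/\sigma.
\]
Then $\chi u'=1$, $\chi v'=0$ and $\Lambda(u',v')=\Lambda(u,v)$. In the complex case, replacing $v'$ by $c^2v'$ with $|c|=1$ multiplies the plane by $c$, so we can also make $\chi'v'$ real.
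\end{proof}

\section{Stability of the basic measurements}\label{sec4}

Suppose two signals have almost the same basic measurements. We will follow their plane down each tree, record what happens to it, and translate the record into a system to which Lemma \ref{degree} applies. The point is that a long record forces a large excess.

A {\it pattern} gives each root one of the labels {\it collapsed}, {\it complex}, {\it hidden} or {\it active}, and continues by labeling both children of each active node. A labeled leaf must be collapsed. An active node is {\it critical} if both its children are collapsed. A node is {\it exceptional} if it is complex, hidden or critical.

To a pattern and a chart we attach a system. Its unknowns are a pair $(u,v)$ in the chart, together with the numbers $\theta_\nu\in\RR$ and $\zeta_\nu\in\CC$ appearing below. As before, $x=u+v$ and $y=i(u-v)$. The last column counts real equations minus new real unknowns.
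\[
\begin{array}{l|l|l}
 \mbox{object}&\mbox{equations}&\mbox{count}\\ \hline
 \mbox{piece}&\omega(Qx,Qy)=0&1\\
 \mbox{collapsed }\nu&T_\nu(x+\theta_\nu y)=0&2a_\nu-1\\
 \mbox{complex }\nu&T_\nu(x+\zeta_\nu y)=0,\ \ B_\nu T_\nu y=0&3a_\nu-2\\
 \mbox{hidden }\nu&B_\nu T_\nu x=0,\ \ B_\nu T_\nu y=0&2a_\nu\\
 \mbox{critical }\nu&f_\nu(C_{\nu1}-C_{\nu0})T_\nu(x+\theta_{\nu0}y)=0&2\\
 \mbox{other active }\nu&\varphi_\nu(x+\theta_\nu y)=0&1
\end{array}
\]
We also admit the systems in which $x$ and $y$ are interchanged at some of the nodes. A critical node $\nu$ always follows the choice made at $\nu0$.

We need $M$ further systems for the case where one signal is nearly zero. In these {\it null systems} the unknown is a vector $u\in\FF^M$ with one specified coordinate equal to $1$. The equations are $Qu=0$ for each piece and $B_\nu A_\nu u=0$ for each root $\nu$. For a tree of size $1$ we read $B_\nu=\Phi_\nu=G_\nu=1$.

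To make all the equations polynomial in $\alpha$, replace each $V$ by $|\det(I-S)|^2V$. This multiplies each equation by a positive function, so it does not affect regular solutions.

\begin{lemma}\label{count}
There is an absolute constant $C_1$ such that, for every $\tau$, some nonzero polynomial $\Delta(\alpha)$ of degree at most $M^{C_1(m+\ell)}$ vanishes whenever one of these systems has a regular solution at $\alpha$.
\end{lemma}

\begin{proof}
Every system has at most $8M$ equations, each of degree at most $8M$.

Consider the patterns with exactly $k$ exceptional nodes. Each node of a tree is either active or lies in the subtree of exactly one labeled node $\nu$ which is not active, and that subtree has $2a_\nu-1$ nodes. A complex node has $a_\nu\geq2$, so $3a_\nu-2\geq2a_\nu$. The counts in the table therefore add up to at least $N+k$. A chart has dimension $N-1$, so the excess is at least $k+1$.

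An active node with no active child is critical or has an exceptional child. Hence every active node lies on the path from a root to an exceptional node. So there are at most $k\ell$ active nodes, and at most $m+2k\ell$ labeled nodes. All equations except those of the pieces are affine in $(u,v)$. Thus the systems are $p$-linear with $p=2m+4k\ell$. Listing the labels and interchanges in order shows that their number is at most $M^2\cdot9^{m+2k\ell}$. Applied with excess $k+1$, Lemma \ref{degree} gives a polynomial of degree $M^{O(m+\ell)}$, uniformly in $k$.

In a null system, a tree of size $a$ contributes at least $a>(2a-1)/2$ real equations, and a piece contributes at least one. So there are more than $N/2$ equations, in at most $N/2$ real unknowns. These systems are $0$-linear, and Lemma \ref{degree} gives a polynomial of degree $M^{O(1)}$. Let $\Delta$ be the product of this polynomial and those found for $0\leq k\leq N$.
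\end{proof}

Put $\epsilon=\tau^{18(\ell+2)}$. Call a normalized pair $(u,v)$ {\it ambiguous} if each basic measurement of $u$ is within $\epsilon$ of the same measurement of $v$. The next lemma is the main step.

\begin{lemma}\label{perturb}
If $\alpha\in\cB$ admits an ambiguous pair, then one of the systems has a regular solution at a parameter $\alpha'$ with $\norm{\alpha'-\alpha}=O(\sqrt{M\tau})$.
\end{lemma}

\begin{proof}
Let $(u,v)$ be ambiguous. Until Step 5 we treat the matrices $Q$ and the root matrices $A_\nu$ as free parameters, over $\FF$ and $\CC$ respectively, in place of the matrices $S$. We will change the parameters by $O(\tau)$ and obtain a solution at which the derivative with respect to the parameters alone is surjective. We repeatedly use the fact that a matrix $H$ can be made to annihilate a vector $w\neq0$ by a change of norm $\norm{Hw}/\norm w$.

\medskip
\noindent{\it Step 1: The case $\norm v\leq\tau$.}
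Here $\norm{Qu}=O(\tau)$ for each piece. For a root $\nu$, the rows of $\Phi_\nu A_\nu$ are among the functionals $\varphi_\mu$, so
\[
 \norm{\Phi_\nu A_\nu u}^2\leq\norm{\Phi_\nu A_\nu v}^2+M\epsilon=O(\tau^2).
\]
By Lemma \ref{leaves}, $\norm{B_\nu A_\nu u}=O(\tau)$. Since $B_\nu$ has a right inverse of norm at most $2$, changes of size $O(\tau)$ in the $Q$ and $A_\nu$ make a multiple of $u$ solve a null system. The derivative with respect to these matrices is surjective. In this case we go directly to Step 5.

\medskip
\noindent{\it Step 2: The pattern.}
Now assume $\norm v>\tau$, so that $\Lambda=\Lambda(u,v)$ has $\kappa(\Lambda)>\tau$. We label nodes from the top down. Let $\Lambda_\nu^-$ be $\Lambda$ if $\nu$ is a root, and the plane $\Lambda_\pi$ if $\nu$ is a child of the active node $\pi$. Label $\nu$ by the first rule which applies.
\begin{enumerate}[(a)]
\item It is collapsed if $\norm{A_\nu w}\leq\tau^9$ for some unit vector $w\in\Lambda^-_\nu$. Otherwise $\Lambda_\nu=A_\nu\Lambda_\nu^-=T_\nu\Lambda$ is a plane.
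\item It is complex if $\kappa(\Lambda_\nu)\leq\tau^3$.
\item It is hidden if $\norm{B_\nu w}\leq\tau^4$ for every unit vector $w\in\Lambda_\nu$.
\item Otherwise it is active.
\end{enumerate}
If $\nu$ is labeled and not collapsed, then $T_\nu$ multiplies areas in $\Lambda$ by at least $\tau^{18(\ell+1)}$. By (\ref{omega}) and the choice of $\epsilon$, all unit vectors $p,q\in\Lambda_\nu$ and all $\mu$ in the subtree of $\nu$ satisfy
\begin{equation}\label{small}
 |\omega(\varphi_{\mu|\nu}p,\varphi_{\mu|\nu}q)|\leq\tau^{18}.
\end{equation}
This is impossible at a leaf, where $\Lambda_\nu=\CC$ and $\varphi_{\nu|\nu}=1$. So labeled leaves are collapsed, and we have a pattern. Summing (\ref{small}) over the rows of $\Phi_\nu$ also gives
\begin{equation}\label{trace}
 |\omega(\Phi_\nu p,\Phi_\nu q)|\leq M\tau^{18}\leq\tau^{12}.
\end{equation}

\medskip
\noindent{\it Step 3: Changing the parameters.}
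We first treat the labeled nodes which are not active. For a node $\nu$ other than a root, we change $A_\nu$ by changing $C_\nu$. None of the changes below affects $T_\pi$ or $\Lambda_\pi$ for an active or hidden node $\pi$.

\smallskip
{\it Collapsed nodes.} A change of at most $\tau^9$ in $A_\nu$ makes it annihilate a unit vector of $\Lambda_\nu^-$. If $\nu$ is not a root, $C_\nu$ changes by at most $\tau^3$.

\smallskip
{\it Hidden nodes.} Since $\kappa(\Lambda_\nu)>\tau^3$, (\ref{kappa}) shows that $B_\nu$ has norm $O(\tau)$ on the complex span of $\Lambda_\nu$. A change of size $O(\tau)$ makes it vanish there.

\smallskip
{\it Complex nodes.} By the singular value decomposition there are orthonormal bases $p,q$ of $\Lambda^-_\nu$ and $p',q'$ of $\Lambda_\nu$ with
\[
 A_\nu p=sp',\qquad A_\nu q=s'q',\qquad s\geq s'>0.
\]
After changing the signs of $q$ and $q'$ if necessary, $\norm{q'-ip'}\leq\tau^3$. So $w=q-i(s'/s)p$ satisfies $\norm{A_\nu w}\leq s'\tau^3$. Change $A_\nu$ so that it annihilates $w$.

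If $\nu$ is a root, then $\norm w\geq\tau/\sqrt2$ by (\ref{kappa}), and the change is $O(s'\tau^2)$.

Suppose instead that $\nu$ has parent $\pi$. Since $\pi$ is not hidden, $s\geq\tau^4/2$. Lemma \ref{leaves} gives $\Phi_\pi=G_\pi A_\nu+O(\tau^6)$ for the original matrices, and hence
\[
 \omega(\Phi_\pi p,\Phi_\pi q)=ss'\,\omega(G_\pi p',G_\pi q')+O(\tau^6s).
\]
Here $\omega(G_\pi p',G_\pi q')=\norm{G_\pi p'}^2+O(\tau^3)\geq1/2$. By (\ref{trace}) at $\pi$ we conclude that $s'=O(\tau^6)$. Therefore $s'/s=O(\tau^2)$ and $\norm w\geq1/2$. The change in $A_\nu$ is at most $2s'\tau^3=O(\tau^9)$, so $C_\nu$ changes by $O(\tau^3)$.

In both cases the new $A_\nu$ sends $p$ to $s(p'+O(\tau^2))$. Thus it maps the complex span of $\Lambda_\nu^-$ onto the complex line through this vector. Next, (\ref{trace}) at $\nu$ and $q'=ip'+O(\tau^3)$ give $\norm{\Phi_\nu p'}^2=O(\tau^3)$, so $\norm{B_\nu p'}=O(\tau)$. We change $B_\nu$ by $O(\tau)$ so that it annihilates that line.

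\smallskip
Now let $\nu$ be active. So far $A_{\nu0}$ and $A_{\nu1}$, and hence $\psi_\nu$, have changed by $O(\tau^9)$. Write $\psi$ for the original value of $\psi_\nu=\varphi_{\nu|\nu}$.

\smallskip
{\it Active nodes which are not critical.} By (\ref{small}), the real linear map $\psi:\Lambda_\nu\to\CC$ has determinant at most $\tau^{18}$ in absolute value. So $|\psi w|\leq\tau^9$ for some unit vector $w\in\Lambda_\nu$. By (\ref{def}), a change of size $O(\tau)$ in $g_\nu$ gives $\psi_\nu w=0$.

\smallskip
{\it Critical nodes.} With the new matrices there are unit vectors $w_0,w_1\in\Lambda_\nu$ such that $A_{\nu j}w_j=0$. Then $\norm{B_\nu w_j}=O(\tau^6)$. Complete $w_0$ to an orthonormal basis $w_0,w_0'$ of $\Lambda_\nu$. Since $\nu$ is not hidden, $\norm{B_\nu w_0'}\geq\tau^4/2$. So the component of $w_1$ along $w_0'$ is $O(\tau^2)$, and after a change of sign
\[
 \norm{w_1-w_0}=O(\tau^2).
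\]
Put $C=C_{\nu1}-C_{\nu0}$ and $z=f_\nu Cw_0$. We have $A_{\nu1}w_0=\tau^6Cw_0$ and $A_{\nu0}w_1=-\tau^6Cw_1$, while $\psi=f_\nu(A_{\nu1}-iA_{\nu0})+O(\tau^8)$. It follows that
\[
 \psi w_0=\tau^6\big(z+O(\tau^2)\big),\qquad\psi w_1=\tau^6\big(iz+O(\tau^2)\big).
\]
Thus $\omega(\psi w_0,\psi w_1)=\tau^{12}(|z|^2+O(\tau^2))$, and (\ref{small}) forces $|z|=O(\tau)$. In this way one real measurement controls a complex number.

The matrices $B_\nu$ and $C$ are within $O(1/M)$ of $E_j$ and $E_{1-j}$ for some $j$. As $B_\nu w_0$ is small, $\norm{Cw_0}\geq1/2$. So a change of size $O(\tau)$ in $f_\nu$ gives $f_\nu Cw_0=0$.

\smallskip
{\it Pieces.} We have $\big|\norm{Qu}-\norm{Qv}\big|\leq\sqrt\epsilon\leq\tau^2$. Since $u\perp v$ and $\norm v>\tau$, changes of size $O(\tau)$ in $Q$ can move $Qu$ and $Qv$ independently by any vectors of length $O(\tau^2)$. We arrange that $\norm{Qu}=\norm{Qv}\neq0$.

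\medskip
\noindent{\it Step 4: A regular solution.}
The conditions achieved in Step 3 are unchanged when $\Lambda$ is multiplied by a unimodular scalar. By Lemma \ref{charts} we may therefore express them in the basis $x,y$ belonging to a pair in a chart. Every nonzero real or complex combination of $x$ and $y$ is a multiple of one in which $x$ or $y$ has coefficient $1$. So, with suitable interchanges, we have a solution of a system attached to our pattern.

To each group of equations we assign its own parameter, with respect to which its derivative is surjective.
\begin{itemize}
\item For $T_\nu(x+\theta_\nu y)=0$ and $T_\nu(x+\zeta_\nu y)=0$, take $C_\nu$, or $A_\nu$ at a root. The vector to which $A_\nu$ is applied is nonzero, because $\kappa(\Lambda^-_\nu)>0$.
\item For the equations involving $B_\nu$ at a complex or hidden node, take $B_\nu$. In the first case $T_\nu y\neq0$. In the second, $T_\nu x$ and $T_\nu y$ are independent over $\CC$.
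\item At a critical node take $f_\nu$, using $Cw_0\neq0$. At any other active node take $g_\nu$, using $T_\nu(x+\theta_\nu y)\neq0$.
\item For a piece take $Q$, using $Qu\neq0$.
\end{itemize}
A group of the first kind involves no assigned parameter but its own. Every other group involves only its own and those assigned to groups of the first kind. So the derivative with respect to the assigned parameters is block triangular with surjective diagonal blocks, and it is surjective.

\medskip
\noindent{\it Step 5: Restoring orthonormal rows.}
In each block we have replaced $\widehat V$ by a matrix $U$ over $\FF$ with $\norm{U-\widehat V}=O(\sqrt M\tau)$. Apply Lemma \ref{dilate} with $\eta=M\tau$ and a two dimensional subspace $E$ containing the original $u$ and $v$.

With the unknowns held at our solution, the equations depend on $U$ only through $U|_E$, and each is homogeneous in $U$. So replacing $U$ by $\widehat{V'}$ preserves both the solution and the surjectivity of the derivative. By the last claim of Lemma \ref{dilate}, the derivative remains surjective when only unitary variations of $V'$ are allowed. Near the identity, $S=(V+I)^{-1}(V-I)$ is a smooth coordinate on the unitary group with Lipschitz constant $O(1)$. Hence each $S$ changes by $O(\sqrt{M\tau})$, and the proof is complete.
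\end{proof}

Together these lemmas give the stability of the basic measurements.

\begin{theorem}\label{core}
There is an absolute constant $C_0$ with the following property for all large $M$. For every layout with $N$ basic measurements and $m$ pieces and trees in all, there are $\tau$ and $\alpha\in\cB$ such that for each normalized pair $(u,v)$, some basic measurement differs on $u$ and $v$ by at least
\[
 \exp\big(-C_0(m+\log M)\log^2M\big).
\]
\end{theorem}

\begin{proof}
By Lemmas \ref{count} and \ref{markov}, for every $\tau$ the ball $\cB$ contains a ball of radius $\rho=\frac14M^{-1-2C_1(m+\ell)}$ on which no system has a regular solution. This radius does not depend on $\tau$. Take $\tau=M^{-C_2(m+\ell)}$, with an absolute constant $C_2$ so large that the bound $O(\sqrt{M\tau})$ of Lemma \ref{perturb} is less than $\rho$. Then the center $\alpha$ of that ball admits no ambiguous pair. Since $\epsilon=\tau^{18(\ell+2)}$, the result follows.
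\end{proof}

\section{Subspaces of prescribed dimensions}\label{sec5}

In \cite{CCPW}, orthogonal rank one projections are combined through an invertible zero-one matrix with prescribed row sums. Theorem \ref{core} charges for every piece, so we want to use only $O(\log M)$ of them. We therefore need a version of \cite[Lemma 2.4]{CCPW} in which the pieces have different sizes.

\begin{lemma}\label{weights}
Take four pieces of size $2^i$ for each $0\leq i<j$, and $c$ pieces of size $2^j$. Suppose $2^{j+1}-1\leq d<c\,2^j$ for an integer $d$. Then the indicator vectors of the sets of pieces of total size $d$ span $\RR^{4j+c}$. Moreover, every integer from $0$ to $d$ is the total size of a set of pieces.
\end{lemma}

\begin{proof}
The last claim follows from binary expansion. For the first, write $d-(2^{j+1}-1)=q2^j+r$ with $0\leq r<2^j$, so that $0\leq q\leq c-2$. Expanding $r$ in binary gives a set of total size $d$ which uses $q+1$ pieces of size $2^j$, and one or two pieces of each smaller size.

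Suppose a real function $w$ on the pieces sums to zero over every set of total size $d$. Exchanging a used piece for an unused one of equal size shows that $w$ depends only on the size. Exchanging a piece of size $2^{i+1}$ for two unused pieces of size $2^i$ shows that $w$ is proportional to the size. Since $d\neq0$, we get $w=0$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
For each $0<\gamma<1$ there is a constant $C$ such that the following hold for all $M\geq C$.
\begin{enumerate}[(a)]
\item For any integers $d_1,\ldots,d_{2M-1}$ between $2$ and $(1-\gamma)M$, there are subspaces $\{W_n\}_{n=1}^{2M-1}$ of $\RR^M$ with $\dim W_n=d_n$ and stability constant $\delta\geq\exp(-C\log^3M)$.
\item For any integers $d_1,\ldots,d_{4M-4}$ between $1$ and $(1-\gamma)M$, there are subspaces $\{W_n\}_{n=1}^{4M-4}$ of $\CC^M$ with $\dim W_n=d_n$ and stability constant $\delta\geq\exp(-C\log^3M)$.
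\end{enumerate}
\end{theorem}

\begin{proof}
In this proof, constants may depend on $\gamma$. We first choose a layout whose basic measurements are matched with the indices $1,\ldots,N$.

Take $a=2^H$ with $\gamma M/20<a\leq\gamma M/10$, and let $J=\lceil80/\gamma\rceil+1$. Put $c_j=4$ for $j<H$, and $c_H=\lfloor(1-\gamma)M/a\rfloor+1$. The {\it class} of an index $n$ is the largest $j\leq H$ with $2^{j+1}-1\leq d_n$. Then also $d_n<c_j2^j$, so Lemma \ref{weights} applies to $d_n$.

Let $N_j$ be the number of indices of class $j$. Choose $0\leq h\leq H$ to maximize $\sum_{j\leq h}(N_j-Jc_j)$. This sum is positive for $h=H$, so maximality gives
\begin{equation}\label{hall}
 \sum_{i=j}^hN_i\geq J\sum_{i=j}^hc_i\quad(0\leq j\leq h),\qquad\sum_{i>h}N_i\leq J\sum_{i>h}c_i=O(\log M).
\end{equation}

Take $J$ blocks, each with $c_j$ pieces of size $2^j$ for $0\leq j\leq h$. Each of them has $L=O(\log M)$ pieces, occupying at most $(1-\gamma)M+5a$ rows. By (\ref{hall}), starting from the largest pieces, we can match the pieces with distinct indices so that a piece of size $2^j$ receives an index of class between $j$ and $h$. For each index $n$ of class greater than $h$, add a separate block with a single piece of size $d_n$.

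The remaining indices are matched with the nodes of trees. Use as many trees of size $a$ as possible, then as many of size $a/2$, and so on. There are at most $4M/a\leq J-1$ trees of size $a$, and at most two of each smaller size. Put the trees of size $a$ in different blocks among the first $J-1$, and all smaller trees in block $J$. This takes at most $4a$ further rows in each block, so at least $a\geq2$ rows stay unused.

We now have a layout with $N$ basic measurements and $m=O(\log M)$. Choose $\tau$ and $\alpha$ by Theorem \ref{core}. Each piece defines the subspace $\mathrm{range}(Q^*)$, and the rows of each tree define a subspace in the same way. Within one block these subspaces are mutually orthogonal.

We next define the $W_n$. For an index of class greater than $h$, let $W_n$ be the subspace of its piece.

In each of the first $J$ blocks, go through the pieces in order of increasing size. For the matched index $n$, choose a set of pieces of that block of total size $d_n$ whose indicator vector is independent of those chosen before. This is possible. If the current piece has size $2^j$, then by Lemma \ref{weights} the admissible vectors span a space of dimension at least $c_0+\cdots+c_j$, and fewer than that have been chosen. Let $W_n$ be the direct sum of the chosen pieces. The indicator vectors form an invertible $L\times L$ zero-one matrix.

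Finally let $n$ be matched with a node $\nu$. Then $\varphi_\nu$ is a combination of the rows of the root matrix $A$. If $\FF=\CC$, let $Z_\nu$ be the line spanned by $\varphi_\nu^*$. If $\FF=\RR$, then $AA^T=0$, so $\varphi_\nu\varphi_\nu^T=0$. Hence the real and imaginary parts of $\varphi_\nu^T$ are orthogonal and of equal length, and we let $Z_\nu$ be their span. If $\varphi_\nu=0$, take any subspace of dimension $1$, respectively $2$, in the subspace of the tree. In all cases Lemma \ref{leaves} gives
\[
 |\varphi_\nu u|^2=b_\nu\norm{P_{Z_\nu}u}^2\quad\mbox{for all }u\in\FF^M,\qquad\mbox{with }0\leq b_\nu\leq9.
\]
Let $W_n$ be the direct sum of $Z_\nu$ and pieces of the same block of total size $d_n-\dim Z_\nu$. Such pieces exist by Lemma \ref{weights}.

Suppose that $\abs{\norm{P_nu}^2-\norm{P_nv}^2}\leq\delta$ for all $n$ and some normalized pair. By Cramer's rule, the measurement of each piece differs on $u$ and $v$ by at most $L!\,\delta$. The measurement of each node then differs by at most $9(1+L\cdot L!)\delta$. Theorem \ref{core} now gives
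\[
 9(1+L\cdot L!)\,\delta\geq\exp(-O(\log^3M)).
\]
Since $L=O(\log M)$, this proves the theorem.
\end{proof}

In quantum tomography one wants rank one measurements which sum to the identity. These can be obtained with the same bound.

\begin{corollary}
There is an absolute constant $C$ such that for all $M\geq C$ some Parseval frame $\{e_n\}_{n=1}^{4M-4}$ for $\CC^M$ satisfies
\[
 \max_n\abs{|e_n^*u|^2-|e_n^*v|^2}\geq\exp(-C\log^3M)\,\norm{uu^*-vv^*}\qquad\mbox{for all }u,v\in\CC^M.
\]
\end{corollary}

\begin{proof}
Apply Theorem \ref{main}(b) with $\gamma=1/2$ and all $d_n=1$, and let $w_n$ be a unit vector in $W_n$. The operator $F=\sum_nw_nw_n^*$ is invertible and $\norm F\leq N$. Put $e_n=F^{-1/2}w_n$. Now apply (\ref{lip1}) to $F^{-1/2}u$ and $F^{-1/2}v$, and use $\norm{F^{-1/2}XF^{-1/2}}\geq\norm X/N$.
\end{proof}

\section{Open problems and future work}\label{sec6}

We end with three questions which Theorem \ref{main} leaves open.

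\begin{problem}
Do there exist $2M-1$ subspaces of $\RR^M$, or $4M-4$ subspaces of $\CC^M$, with $\delta\geq M^{-C}$?
\end{problem}

The three logarithms in our bound have separate sources. One exceptional node may account for $\log M$ active nodes. Each active node costs a power of $M$ in Lemma \ref{degree}. Finally, a power of $\tau$ is lost at each of the $\log M$ levels of a tree. A polynomial bound would seem to require a construction of bounded depth.

\begin{problem}
Does Theorem \ref{main} hold for subspaces of bounded codimension, and in particular for hyperplanes?
\end{problem}

Passing to orthogonal complements does not settle this, since the complements of a family which allows phase retrieval need not allow it \cite{CCPW}. At the other extreme, our method does not reach real lines, because the gain at a critical node relies on $\varphi_\nu$ being complex valued.

\begin{problem}
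Find explicit families with the stability of Theorem \ref{main}, together with an efficient algorithm which recovers every signal from noisy measurements.
\end{problem}

Our layout and base point are explicit, but the final parameter comes from Lemma \ref{markov}. Joining the two children at each node suggests a reconstruction procedure. Such a procedure would also have to handle the nodes at which the quantities being compared are too small for their relative phase to be near zero.

\end{document}
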